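# Restless Surveillance Bandits with Symmetric Switching Costs: A Multiscale Relaxation and Constant-Factor Policies for the Average Reward

Claude

*Autonomous unpublished manuscript*

**Abstract—** In surveillance problems, servers travel between sites whose states keep changing in their absence. We give a constant-factor approximation for such restless bandit problems. The travel times and switching costs are arbitrary but symmetric, and the goal is to maximize the long-run average reward under a budget on the average switching cost. The sites may be any mixture of three types: sites whose reward decreases with the time since the last visit, observed two-state sites that fail until visited, and hidden two-state Markov chains with nonnegative correlation. Any number of servers is allowed for the first two types, and one server if the third is present. The factor is a large absolute constant, independent of the numbers of sites and servers, the geometry and the time scales. The randomized algorithm runs in polynomial time when the travel times and the ratio of the costs to the budget are written in unary. It rounds a new linear programming relaxation, which therefore also bounds the achievable performance within a constant factor.

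## I. Introduction

In the multi-armed bandit problem, a server works at each period on one of $N$ projects while the others stay frozen. Gittins and Jones [1] showed that an index policy is optimal. In Whittle's restless bandits problem [2], the unattended projects evolve as well. That problem is PSPACE-hard [3], so worst-case guarantees are usually sought for structured classes of projects.

When the projects are sites watched by a vehicle, a switch has a duration and a cost that depend on both of its endpoints. Le Ny and Feron [4] studied this restless bandits problem with switching costs (RBSC), with aerial surveillance in mind. They derived a linear programming bound and a lookahead heuristic, and proposed as future work the design of algorithms with worst-case guarantees for special cases. The relaxation was extended to several servers in [5], again without an a priori guarantee.

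The known constant-factor results treat restlessness and travel separately. Guha, Munagala and Shi [6] obtain a $(2+\epsilon)$-approximation for hidden two-state projects. They also treat switching costs that split into set-up and tear-down costs. Kleinberg and Immorlica [7] give an approximation scheme for projects with concave recharging rewards and free switching. For metric switching costs, constant factors are known in models where unattended projects are frozen [8], [9].

For related minimization problems that combine travel with recurring visits, the guarantees grow with the instance. They involve a mixing time for the average age on a graph [10], a logarithm for weighted patrolling and replenishment [11], [12], and an iterated logarithm for inventory routing [13].

In this paper, we obtain a constant factor for three basic types of restless sites with arbitrary symmetric travel. The criterion is the average reward, rather than the discounted reward of [4], and the switching costs are subject to a budget. To our knowledge, no constant factor was known for any of the three types with general travel times.

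The difficulty is that one good route can serve sites on many scales of distance and time at once. A policy that pays for each scale separately loses a factor that grows with the number of scales. We buy a bundle of routes at a given scale only where the bundles already bought are too thin. Each purchase increases a potential that the relaxation bounds, so all scales together cost only a constant.

Several tools are adapted from earlier work. Ordering vertices by distance from a center, to obtain an acyclic flow that can be rounded, is used by Friggstad and Swamy [14]. Our halving step refines the Euler partitions of Gabow [15]. The greedy choice of centers is standard in facility location [16], and straightening a walk scale by scale is in the spirit of Jones [17]. For hidden sites, the balance inequality and the rule of staying while the state is good follow [6].

In Section II, we formulate the problem and state the main result. Section III presents the relaxation. Section IV turns a solution of the relaxation into a hierarchy of the sites, and Section V turns the hierarchy into a policy.

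## II. Formulation of the Problem

### A. Servers and Sites

There are $N$ sites and $M$ servers. At each period, each server occupies one site, and servers may share a site. Moving from $s$ to $a$ costs $c_{sa}=c_{as}\in[0,\infty]$, with $c_{ss}=0$. Moves of infinite cost are forbidden, and the graph of allowed moves is connected. No triangle inequality is assumed. A trip lasting $\tau$ periods is modeled by inserting $\tau-1$ sites without reward.

The *age* of a site is the number of periods since its last visit. It is $0$ during a visit and infinite before the first visit. A site is *$g$-fresh* if its age is less than $g$. The sites have independent sources of randomness and nonnegative rewards, and each is of one of the following types.

- An *aging* site earns $w_i(\tau)$ in every period in which its age is $\tau$. The function $w_i$ is nonincreasing, eventually zero, and given as a table.
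- A *failing* site is up or down, and its state is always observed. It is up whenever it is visited. In any other period, an up site goes down with probability $a_i>0$, and a down site stays down. It earns $w_i$ in each period in which it is up. We put $g_i=\lceil 1/(2a_i)\rceil$.
- A *hidden* site is a stationary two-state Markov chain, unaffected by the servers and observed only when visited. It moves from bad to good with probability $a_i>0$ and from good to bad with probability $b_i>0$, where $a_i+b_i\le1$. A visit in the good state earns $w_i$. We put $g_i=\lceil 1/(a_i+b_i)\rceil$ and $\theta_i=a_i/(a_i+b_i)$.

Hidden sites are the feedback bandits of [6]. Aging sites include recharging bandits [7]. Indeed, suppose that a visit after a gap of $\tau$ periods earns $h(\tau)$, where $h$ is concave, nondecreasing and eventually constant, and $h(0)=0$. The average reward is then that of an aging site with $w(\tau)=h(\tau+1)-h(\tau)$.

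### B. Main Result

Fix a budget $K>0$. A policy is *admissible* if the upper limit of its expected switching cost, per server and per period, is at most $K$. Let $Z^*$ be the supremum, over admissible policies, of the upper limit of the expected reward per period. Policies may be randomized and may use all past observations. Let $c_{\max}$ be the largest finite switching cost.

**Theorem 1:** *There is an absolute constant $C$ with the following property. Suppose that the costs are symmetric, that every site is aging, failing or hidden, and that $M=1$ if some site is hidden. In time polynomial in the input length, $M$ and $c_{\max}/K$, a randomized algorithm computes a number $Z^1$ and an admissible policy such that*
$$Z^1/C\;\le\; R\;\le\; Z^*\;\le\; Z^1 .$$
*Here $R$ is the lower limit of the expected reward per period of the policy. The expectation includes the random choices of the algorithm.*

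If there are only travel times, then $c_{\max}=0$ and the budget plays no role. If costs are instead subtracted from rewards, as in [4], the theorem gives a bicriteria guarantee. Whenever some policy earns $R_0$ at a cost of at most $K$ per server, ours has a net reward of at least $R_0/C-MK$.

Throughout, $O(\cdot)$ hides absolute constants, which we make no attempt to optimize.

### C. Rewards in Terms of Freshness

Fix a policy, and let $\varphi_{ig}$ be the expected fraction of the first $H$ periods in which site $i$ is $g$-fresh.

**Lemma 1:** *The following hold, up to terms that vanish as $H\to\infty$.*

1. *An aging site earns $\sum_{g\ge1}(w_i(g-1)-w_i(g))\varphi_{ig}$ per period.*
2. *A failing site earns at most $3w_i\varphi_{ig_i}$ per period. It earns at least $w_i\varphi_{ig_i}/2$ if the moves are independent of its failures.*
3. *Let $M=1$, and let $y_i$ be the expected fraction of periods in which the hidden site $i$ is visited and good. Then $b_iy_i\le a_i\varphi_{ig_i}$.*

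*Proof:* The first statement is summation by parts. For the others, we drop the index $i$ and write $g=g_i$.

The probability that a failing site is up but not $g$-fresh at time $t$ is at most $(1-a)^g\le2/3$ times the probability that it is up at time $t-g$. Hence the fraction $U$ of up periods satisfies $U\le\varphi+2U/3$. Conversely, if the moves ignore the failures, a $g$-fresh site is up with probability at least $(1-a)^{g-1}\ge1/2$.

Consider a visit to a hidden site, $\tau$ periods after the previous one, and condition on the past observations. If the previous visit was good, this one is bad with probability
$$(1-\theta)\big(1-(1-a-b)^\tau\big)\ge b.$$
If it was bad, this one is good with probability
$$\theta\big(1-(1-a-b)^\tau\big)\le a\min\{\tau,g\}.$$
The numbers of observed changes in the two directions differ by at most one. The sum of $\min\{\tau,g\}$ over all gaps is at most the number of $g$-fresh periods. The third statement follows. ■

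## III. Linear Programming Relaxation

### A. A Multiscale Relaxation

Let $G$ be the graph obtained by replacing each allowed move $\{s,a\}$, $s\ne a$, by a path of $1+\lfloor c_{sa}/K\rfloor$ edges. From now on, distances and closed balls $B(v,r)$ refer to $G$, with edges of unit length. Put
$$\Lambda=128,\qquad s_k=\Lambda^k,\qquad r_k=\Lambda^{k+3}.$$
Let $m\ge0$ be the least even integer for which $r_m$ is at least the diameter of $G$. We call $k=0,\dots,m$ the *levels*.

For a site $i$, let $\mathcal W_{ik}$ be the set of walks in $G$ that start in $B(i,s_k)$, stop on first reaching distance $2s_k$ from $i$, and have at most $8s_k$ steps.

The variables are nonnegative and are normalized per server and per period:

- $\pi_i$ is the time spent at site $i$, and $x_e$ is the traffic on edge $e$.
- $f^{ik}_p$ is the flow on the walk $p\in\mathcal W_{ik}$.
- $z_{vk}$ is a rate of level-$k$ trips from vertex $v$ that are paid for directly.
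- $F_{ig}$ is the frequency of $g$-freshness, for the values of $g$ needed in Lemma 1.
- $y_i$ is the frequency of good visits to a hidden site.

We write $\pi(B)$ for the sum of $\pi_i$ over the sites in $B$. The rate of escape from the vicinity of $i$ at level $k$ is
$$\lambda_{ik}=\sum_{p\in\mathcal W_{ik}}f^{ik}_p+\sum_{v\in B(i,s_k)}z_{vk}. \qquad (1)$$
Let $n_e(p)$ be the number of times that $p$ crosses $e$. The relaxation is:

maximize
$$M\Big[\sum_{i\text{ aging}}\sum_g\big(w_i(g-1)-w_i(g)\big)F_{ig}+\sum_{i\text{ failing}}3w_iF_{ig_i}+\sum_{i\text{ hidden}}w_iy_i\Big] \qquad (2)$$

subject to
$$\sum_i\pi_i=1,\qquad \sum_ex_e+\sum_{v,k}s_kz_{vk}\le23, \qquad (3)$$
$$\sum_{p\in\mathcal W_{ik}}n_e(p)f^{ik}_p\le x_e,\quad\forall i,k,e, \qquad (4)$$
$$F_{ig}\le\min\{1/M,\;g\pi_i,\;g\lambda_{i0}\},\quad\forall i,g, \qquad (5)$$
$$F_{ig}\le\pi(B(i,r_{k-2}))+g\lambda_{ik},\quad\forall i,g,\ 1\le k\le m, \qquad (6)$$
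$$y_i\le\pi_i,\qquad b_iy_i\le a_iF_{ig_i},\quad i\text{ hidden}. \qquad (7)$$

Let $Z^1$ be the optimal value. Constraint (6) says that a site can be fresh only if a server is nearby or has recently left. Each $f^{ik}$ can be written as a flow in a layered graph with $8s_k+1$ layers. The program can therefore be solved in time polynomial in the input length and the size of $G$, with polynomially many walks of positive flow.

### B. Validity of the Bound

The actual path of a server may wind for a long time before it leaves a ball, whereas the walks of $\mathcal W_{ik}$ are short. We show that a path can be straightened at all levels for a constant factor in length.

**Theorem 2:** *Under the assumptions of Theorem 1, $Z^*\le Z^1$.*

*Proof:* Consider one server and one sample path of $H$ periods. Let $W_0$ be its walk in $G$, with the pauses removed, and let $L$ be the number of steps of $W_0$. We define the variables as counts and divide by $H$ at the end. Let $\pi_i$ be the number of periods spent at $i$, and put $z_{i0}=\pi_i$.

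*Straightening.* For $k=1,\dots,m$, we obtain $W_k$ from $W_{k-1}$. A *tangle* is a subwalk of $W_{k-1}$ with exactly $8s_k$ steps whose vertices are pairwise within distance $4s_k$. Select a maximal family of tangles with no step in common, and let $t_k$ be their number. Replace each by a shortest path between its ends. Every replacement saves at least $4s_k$ steps, so
$$\sum_k4s_kt_k\le L.$$

Let $x_e$ count the crossings of $e$ by $W_0$ and by all replacement paths. Then $\sum_ex_e\le2L$, and each $W_k$ crosses $e$ at most $x_e$ times.

Mark each position of $W_{k-1}$ whose offset from the start of some selected tangle is a multiple of $s_k/2$ of absolute value at most $8s_k$. Let $z_{vk}$ be the number of marked positions at vertex $v$. There are at most $33t_k$ marks, so
$$\sum_ex_e+\sum_{v,k}s_kz_{vk}\le2L+33L/4+H\le11L+H. \qquad (8)$$

*Escapes.* Fix $i$ and $k\ge1$. An *escape* is a subwalk of $W_0$ that starts at $i$, does not return to $i$, and stops on first leaving $B(i,r_{k-2})=B(i,\Lambda s_k)$. Distinct escapes have no step in common. We show that $f^{ik}$ can be chosen so that there are at most $\lambda_{ik}$ escapes.

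At each replacement, send the interior positions of the tangle to its first position. Composing these maps gives a nondecreasing map from the positions of $W_0$ to those of $W_{k-1}$. It displaces a vertex by at most $\sum_{j<k}4s_j\le s_k/2$. The images of the escapes are thus subwalks of $W_{k-1}$ with no step in common. They start in $B(i,s_k/2)$ and end outside $B(i,2s_k)$. Truncate each image where it first reaches distance $2s_k$ from $i$.

Each truncated image with at most $8s_k$ steps contributes one unit to $f^{ik}$. This respects (4).

Any longer image begins with a tangle, which by maximality shares a step with a selected tangle. There is then a mark within $s_k/2$ positions of the start of the image, and this mark lies in $B(i,s_k)$. Different long images start more than $8s_k$ positions apart, so they receive different marks. By (1), the number of escapes is at most $\lambda_{ik}$.

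*Freshness.* Suppose that this server has visited $i$ within the last $g$ periods and is now outside $B(i,r_{k-2})$. Then an escape began at its last visit to $i$. Each escape accounts for at most $g$ such periods. Hence this server keeps $i$ $g$-fresh for at most $\pi(B(i,r_{k-2}))+g\lambda_{ik}$ periods. The same number is also at most $g\pi_i\le g\lambda_{i0}$.

Now divide by $H$, average over the servers, take expectations, and set $F_{ig}=\varphi_{ig}/M$. Constraints (4)–(6) hold. A move takes at most $1+c_{sa}/K$ steps in $G$, so for an admissible policy the mean of $L/H$ is at most $2+o(1)$. By (8) and Lemma 1, constraints (3) and (7) hold up to $o(1)$, and (2) bounds the reward up to $o(1)$. All variables are bounded. Passing to a convergent subsequence along which the reward tends to its upper limit proves the theorem. ■

## IV. From the Relaxation to a Hierarchy of Sites

Fix a feasible solution. Write $\langle y\rangle$ for the least power of two that is at least $\max\{1,y\}$, and let $P=\langle N\sum_{k=0}^ms_k\rangle$. Our policy will be based on a cycle of $O(P)$ periods.

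Add $1/P$ to $z_{ik}$ for every site $i$ and level $k$. This replaces 23 by 24 in (3) and preserves the other constraints. Now $P\lambda_{ik}\ge1$, and so $\langle P\lambda_{ik}\rangle\le2P\lambda_{ik}$.

### A. Choosing the Flows to Buy

We process the levels in the order $k=m,\dots,0$. We maintain a set of weighted *tokens* on the vertices of $G$, which is initially empty. Level $k$ has three steps.

1. A site $j$ is *served* at level $k$ if the tokens now in $B(j,25r_k)$ weigh at least $s_k\lambda_{jk}/2$. Otherwise it is *unserved*.
2. Scan the unserved sites by nonincreasing $\lambda_{jk}$. Select a site if it is farther than $r_k$ from all sites already selected at this level. For each selected site $w$, the pair $(w,k)$ is a *fan* of level $k$ with center $w$.
3. Delete all tokens within distance $25r_k$ of a selected site. Then give each new fan $(w,k)$ its own tokens. For every walk $p$ with $f^{wk}_p>0$ and every integer $t\in(s_k,2s_k]$, place a token of weight $f^{wk}_p$ and *height* $t$ on the first vertex of $p$ at distance $t$ from $w$.

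At level $m$, all sites are unserved and exactly one fan is created. We call it the root.

**Lemma 2:**

1. *At the end of level $k$, tokens of different fans are more than $r_k/2$ apart.*
2. *The sum of $s_k\lambda_{wk}$ over all fans $(w,k)$ of all levels is at most 48.*
3. *Suppose that $j$ is served at level $k$. The tokens in $B(j,25r_k)$ at the start of that level belong to a single fan $(w,k')$, with $k'>k$. For some height $t$, those of height $t$ weigh at least $\Lambda^{-4}\lambda_{jk}$. In particular, $\lambda_{jk}\le\Lambda^4\lambda_{wk'}$.*

*Proof:* New tokens lie within $2s_k$ of their center. They are therefore more than $r_k-4s_k>r_k/2$ from the tokens of other new fans, and more than $25r_k-2s_k$ from the surviving older tokens. The first statement follows by induction.

For the second, associate each token with the edge through which its walk arrives at it. By (4), the tokens of one fan associated with an edge $e$ weigh at most $x_e$. By the first statement, surviving tokens of different fans are never associated with the same edge. Hence the tokens left at the end weigh at most $\sum_ex_e$.

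Let $\Sigma$ be the sum to be bounded. The centers are unserved, so the total weight ever deleted is at most $\Sigma/2$. The total weight ever created is thus at most $\sum_ex_e+\Sigma/2$. The fan $(w,k)$ creates weight $s_k\sum_pf^{wk}_p$, and the balls $B(w,s_k)$ of the fans of one level are disjoint. By (1),
$$\Sigma\le\sum_ex_e+\Sigma/2+\sum_{v,k}s_kz_{vk}\le24+\Sigma/2 .$$

For the third statement, the ball has diameter at most $50r_k<r_{k+1}/2$, so its tokens belong to one fan. Their heights take at most $50r_k+1$ values. One height therefore carries weight at least
$$\frac{s_k\lambda_{jk}}{2(50r_k+1)}\ge\Lambda^{-4}\lambda_{jk}.$$
Each walk has only one token of that height, which gives the last inequality. ■

We can now assign to each site $j$ a *host* $h_k(j)$ at each level $k$. If $j$ is served, its host is the fan given by Lemma 2. If $j$ is unserved, its host is a fan $(w,k)$ with $w\in B(j,r_k)$ and $\lambda_{wk}\ge\lambda_{jk}$, which exists by step 2.

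### B. Building the Tree

The leaves of the tree are the sites, and we give them level $-1$. The internal nodes are fans and additional nodes called *hubs*. Fans provide the routes. Hubs gather enough of the time $\pi$ to space out the visits along these routes.

Let $S(u)$ be the set of sites below a node $u$. The link from a node $c$ to its parent has a *rate* $\kappa(c)$, which is a power of two. A leaf has *frequency* $\nu(i)=\langle P\pi_i\rangle$. The frequency $\nu(u)$ of an internal node is the largest rate among its children.

The tree is built in stages $k=0,\dots,m$. At stage $k$, the *leader* of a node $u$ is a site $j\in S(u)$ that maximizes $\lambda_{jk}$. To *attach* $u$ at stage $k$ is to make $h_k(j)$ its parent, with
$$\kappa(u)=\min\{\nu(u),\langle P\lambda_{jk}\rangle\}. \qquad (9)$$

The *pending* nodes at stage $k$ are the nodes of level $k-1$ that have no parent yet. Fans that never receive a child are discarded. Stage $k$ proceeds as follows.

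- If $k$ is odd or $k=m$, attach every pending node.
- If $k<m$ is even, first attach every pending node whose leader is unserved. The other pending nodes, together with the fans of level $k$ that have children, are the *items*. Group the items into hubs of level $k$ by the rule below, and give each item $c$ the rate $\kappa(c)=\nu(c)$. Finally, attach every new hub whose leader is served.

A fan of level $k$ receives children only at stages up to $k$. Thus $S(u)$ and $\nu(u)$ are final when $u$ gets its parent.

*The rule for hubs.* Call a site $i$ *free* if, at the end of level $k$ of the token procedure, $B(i,2r_k)$ contains no token of a fan of level greater than $k$. Let the *mass* of a site $i$ be $\pi(B(i,r_k))$.

Scan the free sites by nonincreasing mass. Make a site an *anchor* if it is farther than $6r_k$ from all earlier anchors. Every free site is then within $6r_k$ of an anchor of at least its own mass.

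The *core* of an anchor $o$ consists of the items that have a site in $B(o,r_k)$. An item containing a free site *prefers* an anchor of greatest mass among those within $6r_k$ of its free sites. Each anchor is declared *open* with probability $1/2$, independently.

An item in the core of an open anchor joins the hub of that anchor. Any other item joins the hub of its preferred anchor if it has one, and otherwise forms a hub by itself. The next lemma shows that this rule is unambiguous.

For a node $u$ of level $k$, write $r(u)=r_k$.

**Lemma 3:** *The diameter of $S(u)$ is at most $4r(u)$ for a fan or a leaf, and at most $20r(u)$ for a hub. The cores at any one stage are disjoint. Moreover,*
$$\sum_u\nu(u)r(u)=O(P). \qquad (10)$$

*Proof:* We use induction on the level. Consider a child $c$ of a fan $(w,k)$.

If $c$ was attached at stage $k$, it has level $k-1$ and its leader is within $r_k$ of $w$. So $S(c)$ lies within $r_k+20r_{k-1}\le2r_k$ of $w$.

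If $c$ was attached at a stage $k'<k$, its leader is within $25r_{k'}$ of a token of the fan. So $S(c)$ lies within $45r_{k'}+2s_k\le2r_k$ of $w$.

Consequently, items at stage $k$ have diameter at most $4r_k$. No item can meet the balls of radius $r_k$ around two anchors, and every site of a hub with an anchor is within $10r_k$ of that anchor.

For (10), the leaves have total frequency at most $2P+N\le3P$. By (9) and the choice of hosts, a fan $(w,k)$ has frequency at most $2\Lambda^4P\lambda_{wk}$. The fans therefore contribute $O(P)$ by Lemma 2. A hub has the frequency of one of its children, which is a fan or a leaf at most one level below it. The hubs thus also contribute $O(P)$. ■

We will use the following consequence several times. *If $c$ is attached at stage $k$ with a served leader $j$, then every site of $S(c)$ is within $45r_k$ of every token in $B(j,25r_k)$.*

### C. Each Site Reaches a Heavy Ancestor

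**Lemma 4:** *Let $i$ be a site and $\ell\le m$ an even level. Let $n$ be a power of two with $n\le\nu(i)$ and $n\le\langle P\lambda_{ik}\rangle$ for all $0\le k\le\ell$. With probability at least $1/4$, the leaf $i$ has an ancestor $u$ such that*
$$\pi(S(u))\ge\pi(B(i,r_\ell))$$
*and all links between $i$ and $u$ have rate at least $n$.*

*Proof:* The leader at stage $k$ of a node containing $i$ has escape rate at least $\lambda_{ik}$. By (9) and induction along the path from $i$ to the root, all links of this path created by the end of stage $\ell$ have rate at least $n$. It remains to find a heavy ancestor by that stage. If $\ell=m$, we take the root. So let $\ell<m$ and $r=r_\ell$.

*Case 1: $i$ is not free.* Then $B(i,2r)$ contains a token $\xi$ of a fan $u$ of level greater than $\ell$, and $\xi$ survives level $\ell$. We show that every site $v\in B(i,r)$, including $i$, is below $u$ at the end of stage $\ell$. At that time, $v$ is either below an unattached hub of level $\ell$ or below a fan of level greater than $\ell$.

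In the first situation, the leader of the hub is unserved and lies within $20r$ of $v$. Some center of level $\ell$ is then within $r+20r+3r<25r$ of $\xi$. The token would have been deleted, a contradiction.

In the second situation, $v$ belongs to a node attached at a stage $k\le\ell$ to a fan $u'$ of level greater than $\ell$. Its leader was served. So $u'$ had a token within $45r$ of $v$ at the start of level $k$, and hence also at the start of level $\ell$. This token is within $48r<r_{\ell+1}/2$ of $\xi$. Lemma 2 gives $u'=u$.

*Case 2: $i$ is free.* We first claim that for any free site $o$, every site $v\in B(o,r)$ belongs to an item of stage $\ell$. Otherwise, $v$ belongs to a node attached at a stage $k<\ell$ to a fan of level greater than $\ell$. That fan has a token within $45r_{\ell-1}<r$ of $v$ which survives level $\ell$. This contradicts the freeness of $o$.

Thus $i$ belongs to an item, and the preferred anchor $o$ of this item has mass at least $\pi(B(i,r))$. The item lies in at most one core. With probability at least $1/4$, the anchor $o$ is open and the item is in the core of no other open anchor. In that event, the hub of $o$ contains $i$ and, by the claim, all sites of $B(o,r)$. We take this hub as $u$. ■

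## V. From the Hierarchy to a Policy

### A. Plans

Let $u$ be an internal node, with a linear order on its children, and put $\rho=21r(u)$. For children $c$ and $c'$, let $\delta(c,c')$ be one plus the largest distance between a site of $S(c)$ and a site of $S(c')$. By Lemma 3, $\delta(c,c')\le\rho$.

A *plan* consists of a number of *calls* $q(c)\ge0$ to each child and a multiset $A$ of arcs $(c,c')$ with $c<c'$. At most $q(c)$ arcs enter $c$, and at most $q(c)$ arcs leave it. The cost of the plan is
$$\sum_{(c,c')\in A}\delta(c,c')+\rho\Big(\sum_cq(c)-|A|\Big). \qquad (11)$$
The arcs chain the calls into paths, and the second term charges $\rho$ for starting each path.

**Lemma 5:** *For each internal node, we can compute an order and a plan with $q=\kappa$, so that the total cost of all these plans is $O(P)$.*

*Proof:* Suppose that $c$ is a child of a hub or was attached with an unserved leader. Then $c$ is at most one level below its parent. We give it no arcs, and it contributes $\rho\kappa(c)=O(\nu(c)r(c))$.

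Any other child $c$ has a fan $(w,k)$ as its parent, and was attached at a stage $k_c<k$ with a served leader $j$. Here $r_{k_c}\le\Lambda r(c)$. Let $t(c)$ be the height given by Lemma 2, and order these children by $t(c)$, breaking ties arbitrarily.

Give each walk $p$ of the fan the weight $2\Lambda^4Pf^{wk}_p$. The walks whose token of height $t(c)$ lies in $B(j,25r_{k_c})$ then weigh at least $2P\lambda_{jk_c}\ge\kappa(c)$. Assign $c$ to each of these walks with the probability that makes its expected total weight exactly $\kappa(c)$.

On each walk, join consecutive assigned children by arcs carrying the weight of the walk. Taking expectations gives a fractional plan with $q=\kappa$.

The tokens of a walk occur in order of height. The distances between the tokens of consecutive assigned children therefore sum to at most $8s_k$. Also, $S(c)$ lies within $45r_{k_c}$ of its token. Hence these children contribute at most
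$$2\Lambda^4P\lambda_{wk}(\rho+8s_k)+\sum_c\kappa(c)(90r_{k_c}+1)$$
to the fractional cost.

The degree constraints of a plan define a bipartite $b$-matching polytope, which is integral. So an integral plan of no greater cost can be found in polynomial time. Summing over the nodes, and using Lemma 2 and (10), proves the lemma. ■

### B. Interleaving the Children

A *schedule* is a finite sequence of stays, each at one site and of nonnegative real duration. Its *size* is the number of stays plus the sum of the distances between consecutive stays. Travel is not counted in its duration. Its *$n$-parts* are obtained by cutting it into $n$ consecutive pieces of equal duration.

The next lemma is exact in the durations. This prevents losses from accumulating along the tree.

**Lemma 6:** *We can compute schedules $\sigma(u)$ on the sites of $S(u)$, of duration $D(u)=\sum_{i\in S(u)}\nu(i)$, with the following properties.*

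1. *$\sigma(u)$ is obtained by cutting the schedules of the children into fragments and interleaving them, keeping each child's fragments in order.*
2. *For a child $c$ and a power of two $n\le\kappa(c)$, the $t$-th $n$-part of $\sigma(c)$ lies in the $t$-th $n$-part of $\sigma(u)$.*
3. *The schedule of the root has size $O(P)$.*

*Proof:* The schedule of a leaf is a single stay. For an internal node $u$, we start from the plan of Lemma 5 and give each child $c$ an *amount* $D(c)$. We then halve the plan recursively, to depth $\log_2\nu(u)$. Every $q(c)$ will be zero or a power of two. Call a child *repeated* if $q(c)\ge2$ and *single* if $q(c)=1$.

*The halving step.* We split a plan into a red and a blue plan so that:

- every repeated child has half of its calls and half of its amount in each plan;
- the two plans have the same total amount;
- the total cost increases by at most $2\rho$.

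At each repeated child, pair up the entering arcs, leaving at most one unpaired. Do the same with the leaving arcs. Require paired arcs to have opposite colors. Require each single child to have the same color as its incident arcs.

These requirements form a graph of maximum degree two, whose vertices are the arcs and the single children. As we go around a cycle of this graph, an "opposite" requirement reverses the direction in which arcs are traversed, while passing through a single child preserves it. Every cycle therefore has an even number of opposite requirements, and a valid coloring exists. With this coloring, and with the repeated children halved, we obtain two plans whose costs sum to the original cost.

It remains to balance the amounts of the single children, if there are any. List the vertices of the requirement graph component by component, in order along each path or cycle. Reverse their colors in this order. When a single child is reached, transfer its amount continuously to the other color.

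During this process, the red share of the amounts of the single children moves continuously from some value $\beta$ to $1-\beta$. Stop at a single child $c^*$ when the share equals $1/2$. Give $c^*$ one call in each plan, so that the requirements at $c^*$ are no longer needed.

At most one other requirement is violated, namely the one that closes the cycle containing $c^*$, if there is such a cycle. Delete an arc involved in it. Both plans now satisfy the degree constraints. By (11), the extra call and the deleted arc each cost at most $\rho$. This completes the halving step.

*The schedule.* After the recursion, we have $\nu(u)$ plans, which we list in the left-to-right order of the recursion tree. Their total cost exceeds that of the initial plan by at most $2\rho\nu(u)$. In each of them $q\le1$. Since arcs increase in the order of the children, the calls form disjoint paths.

Go through the plans, their paths and their calls in order. At a call to $c$ with amount $a$, execute the next $a$ time units of $\sigma(c)$. This defines $\sigma(u)$ and gives the first property.

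At depth $\log_2n$ of the recursion, each plan has total amount exactly $D(u)/n$. If $n\le\kappa(c)$, then $c$ was repeated in all earlier steps, so its amount in each of these plans is exactly $D(c)/n$. This gives the second property.

Each call adds at most one stay and one trip, and (11) pays for both. Hence the size of $\sigma(u)$ exceeds the total size of its children's schedules by at most the total cost of the final plans. Lemma 5 and (10) give the third property. ■

### C. A Periodic Walk

**Theorem 3:** *There is an absolute constant $C_1\ge1$ with the following property. From any feasible solution of (3)–(7), we can construct a random periodic walk for one server, with switching cost at most $K$ per period. For each pair $(i,g)$, with probability at least $1/4$, this walk keeps site $i$ $g$-fresh for a fraction at least $F_{ig}/C_1$ of the time.*

*Proof:* Take the schedule of the root and round each stay up to a positive number of periods. Join consecutive stays, and the last to the first, by shortest paths in $G$ traversed at unit speed. The diameter of $G$ is at most $r_m=O(P)$. By Lemma 6, this cycle lasts $O(P)$ periods. We repeat it forever.

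To cross a subdivided edge $\{s,a\}$, the actual server waits at $s$ and then switches to $a$. This takes $1+\lfloor c_{sa}/K\rfloor\ge c_{sa}/K$ periods, so the budget is respected.

Fix $(i,g)$ with $F=F_{ig}>0$. Let $\ell$ be the least even level with $\pi(B(i,r_\ell))\ge F/2$. For $1\le k\le\ell$, minimality gives $\pi(B(i,r_{k-2}))<F/2$. Constraints (5) and (6) then yield
$$\pi_i\ge F/g,\qquad \lambda_{ik}\ge F/(2g)\quad\text{for }0\le k\le\ell .$$

Apply Lemma 4 with $n=\langle PF/(2g)\rangle$. With probability at least $1/4$, we obtain an ancestor $u$ with $D(u)\ge P\pi(S(u))\ge PF/2$, joined to $i$ by links of rate at least $n$. By Lemma 6, applied to each of these links, every $n$-part of $\sigma(u)$ visits $i$.

Choose an instant at $i$ in each $n$-part. The cyclic gaps $\tau_1,\dots,\tau_n$ between these instants sum to $D(u)$, and each is at most $2D(u)/n$. Therefore
$$\sum_t\min\{\tau_t,g\}\;\ge\;\min\{D(u),\,gn/2\}\;\ge\;PF/4 .$$
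Interleaving, rounding and travel only lengthen the gaps. Thus $i$ is $(g+1)$-fresh in at least $PF/4$ periods of each cycle. It is $g$-fresh in at least half as many periods, and the cycle has length $O(P)$. ■

### D. Proof of Theorem 1

We solve the relaxation and apply Theorem 3. The sizes of $G$ and of the tree, and the number $P$, are polynomial in $N$ and $c_{\max}/K$. The construction therefore has the stated running time. By Theorem 2, it remains to give an admissible policy with $R\ge Z^1/C$.

*1) No hidden sites:* Each server follows an independently constructed walk, with an independent, uniformly random phase. Reaching the walk from the initial position does not affect the long-run averages. At any sufficiently late period, site $i$ is $g$-fresh with probability at least
$$1-\Big(1-\frac{F_{ig}}{4C_1}\Big)^M\ge\frac{MF_{ig}}{8C_1},$$
since $MF_{ig}\le1$. Comparing Lemma 1 with (2) gives $R\ge Z^1/(48C_1)$.

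*2) Hidden sites and one server:* Fix the periodic walk, and let $\phi_{ig}$ be the fraction of time for which it keeps $i$ $g$-fresh. Consider a hidden site $i$, and write $\phi_i=\phi_{ig_i}$.

Greedily choose visits to $i$ that are at least $g_i$ periods apart. Every $g_i$-fresh period comes less than $2g_i$ periods after a chosen visit. The chosen visits thus have density at least $\phi_i/(2g_i)$. Keep a subsequence of density
$$\eta_i=\frac{\min\{\phi_i,\;b_iy_i/a_i\}}{2g_i},$$
and call these visits *probes*.

At a probe, the server may start a *session*. It then pauses the walk, stays until it observes the bad state, and resumes the walk where it stopped. Observations made outside probes and sessions are ignored.

Let $\gamma$ be the probability that a probe finds the good state, given the earlier retained observations. The last retained observation of the site, if there is one, is at least $g_i$ periods old. Hence
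$$\gamma\ge\theta_i\big(1-(1-a_i-b_i)^{g_i}\big)\ge\theta_i/2 .$$
If the state is good, the server starts a session with probability $\theta_i/(2\gamma)$.

Conditionally on the past, each probe therefore starts a session with probability exactly $\theta_i/2$. A session adds a geometric number $X$ of periods, with mean $1/b_i$. Including the probe, it earns $w_iX$. The delays at successive probes of a site are thus independent and identically distributed.

By the strong law of large numbers, site $i$ almost surely adds $e_i=\eta_i\theta_i/(2b_i)$ periods, and earns at least $w_ie_i$, per period of the underlying walk. Since $1\le g_i(a_i+b_i)\le2$,
$$\tfrac18\min\{a_i\phi_i/b_i,\;y_i\}\;\le\; e_i\;\le\; y_i/4 .$$

By (3) and (7), $\sum_ie_i\le1/4$. The sessions therefore stretch time by a factor of at most $5/4$. They add no switching cost. They also shorten no gap between the visits of the walk, so every site remains $g$-fresh for a fraction at least $4\phi_{ig}/5$ of the time.

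By Theorem 3 and (7), $e_i\ge y_i/(8C_1)$ with probability at least $1/4$. Taking expectations, with Fatou's lemma and Lemma 1, shows that every site earns at least $1/(40C_1)$ times its term in (2). In both cases, the theorem holds with $C=48C_1$. ■

## VI. Conclusions

We have given a constant-factor policy, and a bound that is tight within a constant factor, for average-reward restless bandits with arbitrary symmetric travel times and budgeted switching costs. The result covers aging and failing sites with any number of servers, and also hidden two-state sites with one server. For these special cases, it provides the kind of worst-case guarantee sought in [4]. The rounding does not use the rewards: in expectation, the same random walk retains a constant share of the freshness of every site at every time scale.

Our constant is far too large to be of numerical use, and the running time is pseudo-polynomial in the travel data. We have not treated asymmetric costs, discounted rewards, or several servers with hidden sites. It also remains open whether the first-order relaxation of [4], in its average-reward form, is tight within a constant factor for these sites.

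## References

[1] J. Gittins and D. Jones, "A dynamic allocation index for the sequential design of experiments," in *Progress in Statistics*, J. Gani, Ed. North-Holland, 1974, pp. 241–266.

[2] P. Whittle, "Restless bandits: activity allocation in a changing world," *Journal of Applied Probability*, vol. 25A, pp. 287–298, 1988.

[3] C. Papadimitriou and J. Tsitsiklis, "The complexity of optimal queueing network control," *Mathematics of Operations Research*, vol. 24, no. 2, pp. 293–305, 1999.

[4] J. Le Ny and E. Feron, "Restless bandits with switching costs: linear programming relaxations, performance bounds and limited lookahead policies," in *Proceedings of the American Control Conference*, 2006.

[5] J. Le Ny, M. Dahleh, and E. Feron, "A linear programming relaxation and a heuristic for the restless bandit problem with general switching costs," arXiv:0805.1563, 2008.

[6] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *Journal of the ACM*, vol. 58, no. 1, 2010.

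[7] R. Kleinberg and N. Immorlica, "Recharging bandits," in *Proceedings of FOCS*, 2018.

[8] S. Guha and K. Munagala, "Multi-armed bandits with metric switching costs," in *Proceedings of ICALP*, 2009.

[9] J. Li and D. Liu, "Multi-token Markov game with switching costs," in *Proceedings of SODA*, 2022.

[10] V. Tripathi, R. Talak, and E. Modiano, "Age optimal information gathering and dissemination on graphs," arXiv:1901.02178, 2019.

[11] S. Alamdari, E. Fata, and S. L. Smith, "Persistent monitoring in discrete environments: minimizing the maximum weighted latency between observations," *International Journal of Robotics Research*, vol. 33, no. 1, 2014.

[12] T. Bosman, M. van Ee, Y. Jiao, A. Marchetti-Spaccamela, R. Ravi, and L. Stougie, "Approximation algorithms for replenishment problems with fixed turnover times," arXiv:1712.05218, 2017.

[13] T. Bosman and N. Olver, "Improved approximation algorithms for inventory problems," in *Proceedings of IPCO*, 2020.

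[14] Z. Friggstad and C. Swamy, "Approximation algorithms for regret-bounded vehicle routing and applications to distance-constrained vehicle routing," in *Proceedings of STOC*, 2014.

[15] H. Gabow, "Using Euler partitions to edge color bipartite multigraphs," *International Journal of Computer and Information Sciences*, vol. 5, 1976.

[16] D. Shmoys, É. Tardos, and K. Aardal, "Approximation algorithms for facility location problems," in *Proceedings of STOC*, 1997.

[17] P. Jones, "Rectifiable sets and the traveling salesman problem," *Inventiones Mathematicae*, vol. 102, pp. 1–15, 1990.
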